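# PHASELESS SUPER-RESOLUTION WITH DEAD PIXELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The standard three-mask scheme for phaseless super-resolution passes phase from each Fourier coefficient to the next, so one dead detector pixel breaks its analysis. We ask how many pixels can be lost.

Consider signals of length $N$ supported in a known interval that occupies a fraction $\rho<1/2$ of the domain, and suppose that an arbitrary fraction $\delta$ of the $K$ lowest frequencies survives. We show that the threshold is $\delta=2\rho$. Above it, the $k$-sparse signals in this class are distinguished up to a global phase once $K\ge Ck$, and a semidefinite program reconstructs those with minimum spacing $\Delta$ once $K\ge CN/\Delta$. Here $C$ depends only on $\rho$ and $\delta$, and Fourier coefficients may vanish. Below the threshold, uniqueness fails for suitable composite $N$ and arbitrarily large $K/k$. When $N$ is an odd prime, any $5k-4$ pixels distinguish all $k$-sparse signals, with no restriction on the support.

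***Index Terms—*** Phaseless super-resolution, masks, erasures, semidefinite relaxation, uncertainty principle.

## 1. INTRODUCTION

A diffraction detector records intensities, and it records them only at low frequencies. Jaganathan, Saunderson, Fazel, Eldar and Hassibi [1] showed that three simple masks make such data sufficient for reconstructing a sparse signal. The masks reveal the diagonal and first off-diagonal of $yy^\star$, where $y$ is the vector of low-frequency Fourier coefficients. If no coefficient vanishes, these entries have a unique positive semidefinite completion, and ordinary super-resolution finishes the job.

Detectors, however, have dead pixels, gaps between modules and beamstops. Each cuts the chain of relative phases. The completion is then no longer unique, and the surviving pieces may all be too short to resolve anything by themselves.

In this work, we show that sparsity can restore the missing phases. For signals confined to a known fraction $\rho<1/2$ of the domain, any fraction $\delta>2\rho$ of the pixels suffices, at a cost in bandwidth of a factor depending only on $\rho$ and $\delta$. For separated signals, the semidefinite program of [1] attains this, with a support constraint added and the trace term omitted. When $\rho<1/4$, it does so even if no two surviving pixels are adjacent. The factor $2$ cannot be lowered in a statement valid for all $N$. For odd prime $N$, we prove uniqueness from any $5k-4$ pixels, a phaseless counterpart of the fact that any $2k$ Fourier coefficients determine a $k$-sparse signal of prime length [11].

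**Existing work:** The guarantees in [1], and their extensions to the continuous domain [2] and to other masks [3], assume a complete block of non-zero Fourier coefficients. With $e$ dead pixels, ensuring a clean block of length $2k$ takes $K$ of order $ke$. Unmasked Prony-type methods use order $k^2$ consecutive samples [4, 5]. Bodmann and Hammen [6] allow zeros with essentially the same three masks, but they sample the whole spectrum, and their measurement count scales with the length of the field of view.

Other designs are more tolerant. Bodmann and Abouserie [7] handle zeros with $\mathcal O(k)$ measurements by interfering frequencies along an expander graph, which retains a large connected component. Gaussian measurements withstand corruptions [8]. The four masks of [9] treat each frequency separately, but need a prescribed entry of the signal to be non-zero. For prime $N$, uniqueness for all $k$-sparse signals is obtained in [10] from $\mathcal O(k^3)$ Gabor measurements. Our results need no connectivity, randomness or reference entry.

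Section 2 fixes the model. Section 3 gives the algorithm, the analysis framework and the two main theorems. Section 4 contains examples showing what cannot be improved, and Section 5 concludes.

**Acknowledgement:** Interpolating the intensities and then propagating phase along a zero-free progression is an idea from [6]. Leaving the real axis, and the doubling of the Nyquist rate, appear in [12]. Lemmas 3.1 and 3.2 follow the methods of Turán [13] and Tijdeman [14]. Reduction modulo a prime is borrowed from proofs of Chebotarëv's theorem [11, 15].

## 2. PROBLEM SETUP

We index $x\in\mathbb C^N$ by $-N/2<j\le N/2$ and put

$$z_j=e^{-2\pi ij/N},\qquad \hat x(t)=\sum_j x[j]\,e^{-2\pi ijt/N}\quad(t\in\mathbb C).$$

For real $t$, we write $\hat x(t)=f_t^\star x$. The matrix $F_K$ has rows $f_0^\star,\dots,f_{K-1}^\star$. With $D=\mathrm{Diag}(\bar z_j)$, the masks of [1] are

$$D_0=I,\qquad D_1=I+D,\qquad D_2=I-iD.$$

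*Pixel* $m$ records the three intensities $|f_m^\star D_rx|^2$, namely

$$|\hat x(m)|^2,\qquad|\hat x(m)+\hat x(m-1)|^2,\qquad|\hat x(m)-i\hat x(m-1)|^2.\tag{1}$$

Only the pixels in a known set $P\subseteq\{0,\dots,K-1\}$ are alive, where $K\le N$.

The underlying signal $x_0\neq0$ has support $V$ of size $k$, and $X_0=x_0x_0^\star$. Let $\Delta$ be the least cyclic distance between points of $V$, with $\Delta=N$ if $k=1$. Note that $k\le N/\Delta$. The *field of view* is

$$J=\{j:|j|\le\rho N/2\},\qquad 0<\rho<1/2.$$

For a Hermitian matrix $H$, define the entire functions

$$\hat H(s,t)=\sum_{j,l}H[j,l]\,e^{-2\pi i(js-lt)/N}$$

and

$$\begin{aligned}
Z_H(t,0)&=\hat H(t,t),\\
Z_H(t,1)&=\hat H(t,t)+\hat H(t-1,t-1)+\hat H(t,t-1)+\hat H(t-1,t),\\
Z_H(t,2)&=\hat H(t,t)+\hat H(t-1,t-1)+i\hat H(t,t-1)-i\hat H(t-1,t).
\end{aligned}\tag{2}$$

Then (1) equals $Z_{xx^\star}(m,r)$ for $r=0,1,2$. Let $[H](t)$ be the $2\times2$ matrix of values of $\hat H$ on $\{t-1,t\}^2$. By (2), it is a fixed linear function of $Z_H(t-1,0)$, $Z_H(t,0)$, $Z_H(t,1)$ and $Z_H(t,2)$.

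## 3. METHODOLOGY

### 3.1. Semidefinite relaxation-based reconstruction

Suppose the recorded values $Z[m,r]$ are within $\epsilon\ge0$ of the intensities of $x_0$. We solve

$$\begin{aligned}
&\text{minimize}&&\|X\|_1\\
&\text{subject to}&&|Z_X(m,r)-Z[m,r]|\le\epsilon\quad\text{for } m\in P,\ r=0,1,2,\\
&&&X\succeq0,\qquad X\text{ supported in }J\times J,
\end{aligned}\tag{3}$$

where $\|\cdot\|_1$ is the entrywise $\ell_1$ norm.

### 3.2. Analysis framework

Each intensity is a sum of up to $k^2-k+1$ exponentials, so interpolation from $\mathcal O(k)$ pixels is only approximate. We obtain exact results by making every approximation error a small multiple of the size of $H=X-X_0$ itself.

In this subsection, all signals are supported in $J$, and all matrices whose transforms are taken are supported in $J\times J$. Fix an integer scale $n\ge1$, and put

$$\mu(t)=(1+|t|/n)^n\,e^{\pi\rho|\operatorname{Im}t|}.$$

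We have $\mu(s+t)\le\mu(s)\mu(t)$, $\mu(t)\le e^{3|t|}$ and $\mu(\pm1)\le e$. Define

$$\|v\|_{\rm loc}=\max_{t\in[-n,n]}|\hat v(t)|,\qquad\|v\|_\mu=\sup_{t\in\mathbb C}\frac{|\hat v(t)|}{\mu(t)},$$

$$\|H\|_{\rm loc}=\max_{s,t\in[-n,n]}|\hat H(s,t)|,\qquad\|H\|_\mu=\sup_{s,t\in\mathbb C}\frac{|\hat H(s,t)|}{\mu(s)\mu(t)}.$$

All four are finite and are norms. No constant below depends on $n$, $N$ or the signals.

**Lemma 3.1.** *Let $p$ be a monic polynomial of degree at most $n$ with all roots on the unit circle. For every vector $v$ and Hermitian matrix $H$,*

$$\|v\|_\mu\le8^n\Big(\|v\|_{\rm loc}+\sum_j|p(z_j)|\,|v[j]|\Big),$$

$$\|H\|_\mu\le128^n\Big(\|H\|_{\rm loc}+\sum_{j,l}|p(z_j)|\,|H[j,l]|\Big).$$

*In particular, $\|v\|_\mu\le8^n\|v\|_{\rm loc}$ if $v$ is $n$-sparse.*

*Proof.* Let $\lambda_1,\dots,\lambda_d$ be the roots, and let $Q$ be the sum in the first inequality. Put $g_0=\hat v$ and $g_l(t)=g_{l-1}(t+1)-\lambda_lg_{l-1}(t)$. On the real line, $|g_d|\le Q$ and $|g_{l-1}(t+1)|\le|g_{l-1}(t)|+|g_l(t)|$. For $\tau\in[0,1)$ and an integer $m\ge0$, induction with Pascal's rule gives

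$$|\hat v(\tau+m)|\le\sum_{l<d}\binom ml|g_l(\tau)|+\binom mdQ.$$

Here $|g_l(\tau)|\le2^l\|v\|_{\rm loc}$ and $\sum_{l\le n}\binom ml\le\binom{m+n}n\le e^n(1+m/n)^n$. The same reasoning applies to $\hat v(-t)$ with the roots $\bar\lambda_l$. Hence

$$|\hat v(t)|\le(2e)^n(1+|t|/n)^n(\|v\|_{\rm loc}+Q)\qquad(t\in\mathbb R).$$

The function $\hat v(t)e^{i\pi\rho t}(1-it/n)^{-n}$ is bounded and holomorphic in the upper half-plane. On the real line its modulus is at most $(2\sqrt2e)^n(\|v\|_{\rm loc}+Q)$, and by the Phragmén–Lindelöf principle this bound holds throughout. The lower half-plane is symmetric. Since $2\sqrt2e<8$, the first inequality follows.

Now let $Q$ be the sum in the second inequality. Applying the first inequality in the variable $s$ gives

$$|\hat H(s,t)|\le8^n\mu(s)\Big(\max_{s'\in[-n,n]}|\hat H(s',t)|+Qe^{\pi\rho|\operatorname{Im}t|}\Big).$$

For $s'\in[-n,n]$, this same bound shows that $|\hat H(s',t)|=|\hat H(\bar t,s')|\le8^n\mu(t)(\|H\|_{\rm loc}+Q)$. Substituting completes the proof. □

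For an integer $A\ge 1$, call $\Lambda\subseteq\mathbb Z$ *$(\delta,A)$-dense* if it has at least $\delta n$ points in each block $(ln,(l+1)n]$ with $-A\le l<A$. The condition becomes stronger as $A$ grows. The set $\mathbb Z$ is $(1,A)$-dense for every $A$.

**Lemma 3.2.** *Given $0<\beta<\delta\le1$ and $R,B\ge1$, there is an integer $A$ with the following property. If $\Lambda$ is $(\delta,A)$-dense and $g$ is entire with $|g(t)|\le M(1+|t|/n)^{2n}e^{\pi\beta|\operatorname{Im}t|}$, then for all complex $|t|\le Rn$,*

$$|g(t)|\le e^{7An}\max_{m\in\Lambda,\ |m|\le An}|g(m)|+e^{-Bn}M.$$

*Proof.* Take $A>R+1$ and denote the maximum by $\gamma$. Let $m_0<\dots<m_d$ be the points of $\Lambda$ in $[-An,An]$, and let $L$ be the Lagrange interpolant of $g$ at these points. Since $\prod_{l\ne j}|m_j-m_l|\ge j!\,(d-j)!$, we have

$$|L(s)|\le\gamma\,\frac{(6An)^d}{d!}\le\gamma e^{6An}\qquad(|s|\le2An).$$

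On the circle $s=t+Ane^{i\phi}$, it follows that

$$|g(s)-L(s)|\le M'e^{\pi\beta An|\sin\phi|},\qquad M'=M(1+2A)^{2n}e^{\pi Rn}+\gamma e^{6An}.$$

Jensen's formula on this circle yields

$$|g(t)-L(t)|\le M'\exp\Big(2\beta An-\sum_j\log^+\frac{An}{|m_j-t|}\Big).$$

For $0\le l<A$, the blocks $(ln,(l+1)n]$ and $(-(l+1)n,-ln]$ lie within $(l+1+R)n$ of $t$. The sum is therefore at least

$$2\delta n\int_{R+1}^A\log(A/\tau)\,d\tau=2\delta n\,(A-\mathcal O_R(\log A)).$$

Because $\delta>\beta$, a large enough $A$ makes $|g(t)-L(t)|\le e^{-Bn}M+\gamma e^{6An}$. Adding $|L(t)|$ proves the lemma. □

The next lemma replaces phase propagation. It concerns the discrete Wronskian

$$W_{u,v}(t)=\hat u(t-1)\hat v(t)-\hat u(t)\hat v(t-1).$$

**Lemma 3.3.** *Given $R,B\ge1$, there are $A$ and $C$, depending only on $\rho,R,B$, with the following property. Let $u$ be $n$-sparse with $\hat u(a)=\|u\|_{\rm loc}=1$ for some $a\in[-n,n]$. Then every $v$ with $\hat v(a)=0$, sparse or not, satisfies*

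$$\max_{|t|\le Rn}|\hat v(t)|\le e^{Cn}\max_{m\in\mathbb Z,\ |m|\le An}|W_{u,v}(m)|+e^{-Bn}\|v\|_\mu.$$

*Proof.* By Lemma 3.1, $\|u\|_\mu\le8^n$. Let $A_1$ be given by Lemma 3.2 for $\beta=1/2$, $\delta=1$, radius $R+2$ and exponent $B+3R+28$.

*A zero-free segment.* We use the minimum modulus theorem [16, Ch. I, Theorem 11]. It states that if $F$ is holomorphic on $|z|\le2e\sigma$, $F(0)=1$ and $0<\eta<1$, then

$$\log|F(z)|\ge-\Big(2+\log\frac{3e}{2\eta}\Big)\log\max_{|w|=2e\sigma}|F(w)|$$

on $|z|\le\sigma$, outside discs whose radii sum to at most $4\eta\sigma$. Apply it to $\hat u(a+z)$ with $\sigma=(A_1+4)n$ and $4\eta\sigma=n/4$. Some horizontal line at height $s\in[0,n]$ misses all the discs. Thus, with $C_1$ depending only on $A_1$,

$$|\hat u(\tau+is)|\ge e^{-C_1n}\qquad\text{for real }|\tau|\le(A_1+2)n.\tag{4}$$

*A base point.* The function $\hat u(\cdot+is)$ is the transform of an $n$-sparse vector, and it equals $1$ at $a-is$. By Lemma 3.1, there is $t_0=\tau_0+is$ with $|\tau_0|\le n$ and $|\hat u(t_0)|\ge8^{-n}e^{-6n}\ge e^{-9n}$. Put

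$$\theta=\hat v(t_0)/\hat u(t_0),\qquad\psi(t)=(\hat v-\theta\hat u)(t_0+t).$$

Then $|\theta|\le e^{15n}\|v\|_\mu$ and $|\psi(t)|\le e^{24n}\|v\|_\mu\,\mu(t)$. These two bounds do not involve $A_1$.

*Propagation.* We have $|W_{u,v}(t)|\le e^{4n}\|v\|_\mu\,\mu(t)^2$. For any $B_2\geq 1$, Lemma 3.2 with $\beta=2\rho$ and $\Lambda=\mathbb Z$ provides $A$ such that, for $|t|\le(A_1+2)n$,

$$|W_{u,v}(t)|\le\omega:=e^{7An}\max_{m\in\mathbb Z,\ |m|\le An}|W_{u,v}(m)|+e^{-B_2n}\|v\|_\mu.$$

Sum the identity

$$\frac{\hat v(t)}{\hat u(t)}-\frac{\hat v(t-1)}{\hat u(t-1)}=\frac{W_{u,v}(t)}{\hat u(t)\hat u(t-1)}$$

along $t_0+\mathbb Z$ and use (4). This gives $|\psi(m)|\le e^{C_2n}\omega$ for integers $|m|\le A_1n$, where $C_2$ depends only on $A_1$.

*Return to the real axis.* By the choice of $A_1$, for $|t|\le(R+2)n$,

$$|\psi(t)|\le\xi:=e^{(7A_1+C_2)n}\omega+e^{-(B+3R+4)n}\|v\|_\mu.$$

Hence $|\hat v-\theta\hat u|\le\xi$ on $|t|\le Rn$. Evaluating at $a$ gives $|\theta|\le\xi$, so $|\hat v|\le e^{(3R+3)n}\xi$ on that disc. The choice $B_2=7A_1+C_2+B+3R+4$ completes the proof. □

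We can now prove the central estimate.

**Proposition 3.4.** *Given $2\rho<\delta\le1$, there are $A$ and $C$, depending only on $\rho$ and $\delta$, with the following property. Let $\Lambda$ be $(\delta,A)$-dense, let $x_0\ne0$ be $n$-sparse, let $X\succeq0$, and put $H=X-X_0$. Then*

$$\|H\|_{\rm loc}\le e^{Cn}\zeta+e^{-9n}\|H\|_\mu,\qquad\zeta=\sup_{m\in\Lambda,\ r}|Z_H(m,r)|.$$

*Proof.* Write $M=\|H\|_\mu$. Let $a$ maximize $|\hat x_0|$ on $[-n,n]$, and put $u=x_0/\hat x_0(a)$ and $\Pi=I-uf_a^\star$. Then

$$H=G+hu^\star+uh^\star+\hat H(a,a)\,uu^\star,\qquad G=\Pi H\Pi^\star,\quad h=\Pi Hf_a.\tag{5}$$

Since $\Pi x_0=0$, we have $G=\Pi X\Pi^\star\succeq0$. Since $f_a^\star\Pi=0$, we have $\hat h(a)=0$ and $f_a^\star G=0$. Applying $\Pi$ in one variable multiplies the $\mu$-norm by at most $1+16^n\le e^{3n}$. Therefore $\|G\|_\mu\le e^{6n}M$ and $\|h\|_\mu\le e^{4n}M$.

Call a function of a real variable, built from $x_0$ and $X$, *negligible* if the following holds. For all $R,B\ge1$ there are $A,C$, depending only on $\rho,\delta,R,B$, such that the function is bounded by $e^{Cn}\zeta+e^{-Bn}M$ on $[-Rn,Rn]$ whenever $\Lambda$ is $(\delta,A)$-dense. This property is preserved by sums, by unit shifts, and by multiplication by $\hat u$ or its conjugate.

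*Step 1: $[H](t)$ is negligible.* We have $|Z_H(t,r)|\le14M\mu(t)^2$ on $\mathbb C$. By Lemma 3.2 with $\beta=2\rho$, each $Z_H(\cdot,r)$ is negligible. Hence so are the entries of $[H]$, and so is the constant $\hat H(a,a)$.

*Step 2: $\hat G(t,t)$ is negligible.* Fix $t\in[-Rn,Rn]$ with $\hat G(t,t)>0$, and put $v=Gf_t/\hat G(t,t)^{1/2}$. Then $vv^\star\preceq G$ by the Cauchy–Schwarz inequality, and

$$|\hat v(t)|^2=\hat G(t,t),\qquad\hat v(a)=0,\qquad\|v\|_\mu^2\le\|G\|_\mu.$$

The last bound uses $|\hat v(s)|^2\le\hat G(s,\bar s)$. Let $w_m^\star=\hat u(m-1)f_m^\star-\hat u(m)f_{m-1}^\star$. As $w_m^\star u=0$, (5) gives

$$|W_{u,v}(m)|^2=|w_m^\star v|^2\le w_m^\star Gw_m=w_m^\star Hw_m,$$

which is a negligible function of $m$ by Step 1. For any $B'\geq 1$, Lemma 3.3 provides $A',C'$ such that

$$\hat G(t,t)\le2e^{2C'n}\max_{|m|\le A'n}w_m^\star Hw_m+2e^{(6-2B')n}M.$$

First choose $B'=B+4$, which fixes $A'$ and $C'$. Then bound $w_m^\star Hw_m$ using radius $A'$ and exponent $2C'+B+2$. This proves the claim. Since $|\hat G(s,t)|^2\le\hat G(s,s)\hat G(t,t)$ for real $s,t$, the entries of $[G]$ are negligible too.

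*Step 3: $\hat h$ is negligible.* By (5) and the first two steps, $[hu^\star+uh^\star](t)$ is negligible. Its determinant is $-|W_{u,h}(t)|^2$, so its operator norm is at least $|W_{u,h}(t)|$. Thus $W_{u,h}$ is negligible. Lemma 3.3, with constants chosen in the same order as in Step 2, shows that $\hat h$ is negligible.

Taking $R=1$ and $B$ large now bounds each of the four terms of (5) on $[-n,n]^2$ as required. □

It remains to find a part of the detector where the live pixels are evenly spread.

**Lemma 3.5.** *Given $0<\delta'<\delta\le1$ and $A$, there is $C$ with the following property. If $n_0\ge1$ is an integer, $K\ge Cn_0$ and $|P|\ge\delta K$, then $P-m_0$ is $(\delta',A)$-dense for some integer $m_0\in[0,K)$ and some scale $n\in[n_0,Cn_0]$.*

*Proof.* Let $\kappa=(\delta-\delta')/2$, $b=2A$, $\nu=\lceil b/\kappa\rceil+1$ and $C=b^\nu/\kappa$. Cover $\{0,\dots,K-1\}$ by consecutive intervals of length $b^\nu n_0$, with total length at most $(1+\kappa)K$. In one of them, $P$ has density at least $\delta-\kappa$.

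Split this interval into $b$ equal blocks, and stop if all have density at least $\delta'$. Otherwise one block is more than $\kappa$ below the interval's density, so another is more than $\kappa/b$ above it. Pass to that block and repeat. Densities cannot exceed $1$, so we pass to a block fewer than $b/\kappa$ times. The final $2A$ blocks give the claim, with $m_0$ the right endpoint of the $A$th block. □

### 3.3. Reconstruction above the threshold

Let $\|\cdot\|_{\max}$ denote the largest modulus of an entry, and put $\ell=N/\Delta$.

**Theorem 3.6.** *Let $0<2\rho<\delta\le1$. There is $C=C(\rho,\delta)$ such that the following holds for every $N$, every $P$ with $|P|\ge\delta K$, and every non-zero $x_0$ with $k$ non-zero entries, all in $J$.*

*(a) If $K\ge Ck$, then up to a phase, $x_0$ is the only $k$-sparse signal supported in $J$ with its measurements on $P$. Moreover, any such signal $x$ whose measurements are within $\epsilon$ of those of $x_0$ satisfies*

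$$\|F_K(xx^\star-X_0)F_K^\star\|_{\max}\le(K/k)^{Ck}\epsilon.$$

*(b) If $K\ge C\ell$, then $X_0$ is the unique optimizer of (3) when $\epsilon=0$. In general, every optimizer $X$ satisfies*

$$\|F_K(X-X_0)F_K^\star\|_{\max}\le(K/\ell)^{C\ell}\epsilon.$$

*Proof.* In case (a), put $X=xx^\star$ and $n_0=2k$. In case (b), put $n_1=\max(128,\lceil2\ell\rceil)$ and $n_0=n_1+2k\le130\ell$.

Take $A$ from Proposition 3.4 for the density $\delta'=\rho+\delta/2$, and take $n,m_0$ from Lemma 3.5. Replace $x_0$ by $D^{-m_0}x_0$ and $X$ by $D^{-m_0}XD^{m_0}$. This preserves supports and $\ell_1$ norms, and moves the live pixels to $P-m_0$. For $H=X-X_0$, the proposition gives

$$\|H\|_{\rm loc}\le2e^{C'n}\epsilon+e^{-9n}\|H\|_\mu,\tag{6}$$

with $C'=C'(\rho,\delta)$. We claim that in both cases

$$\|H\|_\mu\le e^{8n}\|H\|_{\rm loc}.\tag{7}$$

In case (a), this is Lemma 3.1 with $p$ vanishing at the $z_j$ belonging to either support.

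In case (b), we use [17, Proposition 2.1]. It states that if $n_1\ge128$, then arbitrary unimodular values, at points of the circle spaced by at least $2/n_1$ of a turn, are interpolated by a trigonometric polynomial of degree at most $n_1$ and modulus at most $1$. Let $q_0$ be such a polynomial with $q_0(z_j)x_0[j]=|x_0[j]|$ on $V$. For $|z|=1$, put

$$p_0(z)=\prod_{j\in V}(z-z_j),\qquad q(z)=q_0(z)\big(1-4^{-k}|p_0(z)|^2\big).$$

Then $q$ has degree at most $n$, it equals $q_0$ on $V$, and $|q|\le1-4^{-k}|p_0|^2$. In particular, its coefficients have modulus at most $1$. Set

$$Q=\sum_{j,l}|p_0(z_j)|^2|H[j,l]|=\sum_{j,l}|p_0(z_j)|^2|X[j,l]|.$$

Since $X_0$ is feasible, $\|X\|_1\le\|x_0\|_1^2$. Therefore

$$\|x_0\|_1^2-(2n+1)^2\|H\|_{\rm loc}\le\Big|\sum_{j,l}q(z_j)\overline{q(z_l)}\,X[j,l]\Big|\le\|x_0\|_1^2-4^{-k}Q.$$

As $2k\le n$, this gives $Q\le18^n\|H\|_{\rm loc}$. Lemma 3.1 with $p=p_0^2$ now yields (7), because $128\cdot19<e^8$.

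Together, (6) and (7) give $\|H\|_\mu\le4e^{(C'+8)n}\epsilon$. If $\epsilon=0$, then $H=0$. In general, the entries to be bounded are values $\hat H(s,t)$ with real $|s|,|t|\le K$, and these are at most $(1+K/n)^{2n}\|H\|_\mu$. The scale $n$ lies between $k$ and a constant multiple of $k$ in case (a), and likewise for $\ell$ in case (b). The stated bounds follow on enlarging $C$. □

With $\delta=1$, Theorem 3.6 shows that the non-vanishing condition of [1] is unnecessary when the signal occupies less than half of the domain, at a constant-factor cost in bandwidth.

Part (a) also covers faulty pixels at unknown positions. Suppose at most $\eta K$ pixels are corrupted, where $\eta<1/2-\rho$. Two signals consistent with such data agree on at least $(1-2\eta)K$ pixels. Hence a $k$-sparse signal in $J$ remains identifiable once $K\ge C(\rho,1-2\eta)\,k$.

### 3.4. Signals of prime length

For prime $N$, uniqueness needs neither a field of view nor a positive density of pixels.

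**Theorem 3.7.** *Let $N$ be an odd prime, and let $x_0\ne0$ and $x$ be any $k$-sparse vectors in $\mathbb C^N$ with the same measurements on $P$. Then $x=e^{i\phi}x_0$ for some real $\phi$, provided that either*

*(i) $|P|\ge5k-4$, or*

*(ii) at least $3k-2$ pixels $m\in P$ also have $m-1\in P$.*

*Proof.* Extend the $N$-adic absolute value from $\mathbb Q$ to $\mathbb C$, and let $\mathbb F$ be the residue field. It has characteristic $N$. Every $z_j$ reduces to $1$, since $(z-1)^N=z^N-1$ over $\mathbb F$.

Consider a non-zero sequence on $\mathbb Z_N$ that is a combination of at most $s$ of the sequences $m\mapsto z_j^m$. Scale it so that its largest $N$-adic absolute value is $1$, and reduce it to $\mathbb F$. The result is given by a non-zero polynomial in $m$ of degree less than $N$, which we call its *reduction*. If $S$ denotes the shift, the original sequence is annihilated by a product of $s$ factors $S-z_j$. Its reduction is therefore annihilated by $(S-1)^s$, and so has degree at most $s-1$.

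In particular, $\hat x_0$ has at most $k-1$ zeros in $\mathbb Z_N$, so it is non-zero somewhere on $P$. If $x$ is a multiple of $x_0$, the multiplier is thus unimodular. Suppose instead that the two are linearly independent.

*Zeros of the Wronskian.* Let $U$ be the reduction of $\hat x_0$, and choose $a\in\mathbb Z_N$ with $U(a)\ne0$. Choose $\theta$ so that $\hat x-\theta\hat x_0$ vanishes at $a$, and let $Y$ be the reduction of this sequence. Then $\deg U\le k-1$ and $\deg Y\le2k-1$. The two polynomials are independent because $Y(a)=0$. Every zero of $W_{x_0,x}$ in $\mathbb Z_N$ is a root of

$$U(t-1)Y(t)-U(t)Y(t-1).$$

Subtracting a multiple of $U$ from $Y$ does not change this polynomial, so we may assume that their degrees $d_1,d_2$ differ. Its leading term is then $(d_2-d_1)t^{d_1+d_2-1}$ times the two leading coefficients. This is non-zero because $0<|d_2-d_1|<N$. Hence $W_{x_0,x}$ has at most $3k-3$ zeros in $\mathbb Z_N$.

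If $m-1,m\in P$, then $[xx^\star](m)=[X_0](m)$, so $W_{x_0,x}(m)=0$. This contradicts (ii).

*The remaining pixels.* Let $m\in P$ with $W_{x_0,x}(m)\ne0$. Then $|\hat x(m)|=|\hat x_0(m)|\ne0$, and the ratios

$$w=\hat x(m-1)/\hat x(m),\qquad w_0=\hat x_0(m-1)/\hat x_0(m)$$

are distinct. By (1), they are equidistant from $-1$ and also from $-i$. They are therefore mirror images in the line through these two points, which means $(1-i)w+(1+i)\bar w_0+2=0$. Equivalently,

$$(1-i)\,\hat x(m-1)\overline{\hat x_0(m)}+(1+i)\,\hat x(m)\overline{\hat x_0(m-1)}+2\,\hat x(m)\overline{\hat x_0(m)}=0.$$

The sequences $\hat x$ and $\overline{\hat x_0}$ each have at most $k$ terms, and the relation is bilinear in them. Reducing them separately turns it into a polynomial equation in $m$ of degree at most $2k-2$. Its leading coefficient is $4$ times the product of theirs, which is non-zero because $N$ is odd.

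There are thus at most $2k-2$ such pixels. Altogether $|P|\le5k-5$, which contradicts (i). □

## 4. EXPLICIT EXAMPLES

We first show that the density condition of Theorem 3.6 is sharp.

**Proposition 4.1.** *Let $0<\delta<2\rho<1$. There is an integer $T=T(\rho,\delta)$ with the following property. Whenever $K\le N$ are multiples of $T$, two linearly independent signals supported in $J\cap(N/T)\mathbb Z$ have identical measurements on a set $P$ with $|P|\ge\delta K$.*

*Proof.* Choose $T\ge6/(2\rho-\delta)$. The set $J\cap(N/T)\mathbb Z$ has $d=2\lfloor\rho T/2\rfloor+1$ points. Some $u\ne0$ supported on it satisfies $\hat u(m)=0$ for $0\le m\le d-2$. By the Vandermonde determinant, $\hat u(-1)\ne0$.

Put $v=D^{d-1}u$. Then $\hat v(m)=0$ for $d-1\le m\le2d-3$, while $\hat v(d-2)\ne0=\hat u(d-2)$. Hence $u+v$ and $u-v$ are independent. Both transforms have period $T$, and $2d-3<T$.

Let $P$ consist of the pixels whose residues modulo $T$ lie in $[1,d-2]\cup[d,2d-3]$. At each such $m$, one of $\hat u,\hat v$ vanishes at both $m-1$ and $m$. So $u+v$ and $u-v$ have the same intensities there. Finally, $|P|/K=2(d-2)/T\ge2\rho-6/T\ge\delta$. □

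These signals have $k\le T$ and $N/\Delta\le T$, while $K$ is arbitrarily large. For $k\ge3$ and prime $N\ge2k-2$, the same construction on any $k$ indices shows that $2k-4$ pixels can fail. Theorem 3.7 is therefore optimal up to a constant factor.

**The cost of losing phase.** If the live pixels recorded $\hat x(m)$ itself, the threshold would be $\delta=\rho$. For $\delta>\rho$ and $K\ge Ck$, apply Lemmas 3.5, 3.1 and 3.2 to the difference $v$ of two $k$-sparse solutions. They give $\|v\|_\mu\le8^ne^{-3n}\|v\|_\mu$, so $v=0$. For $\delta<\rho$ and large $T$, the vector $u$ above is invisible on a fraction $\delta$ of the pixels. Losing the phase thus exactly doubles the required density.

**Noise.** Amplification exponential in $k$ is unavoidable, even with no dead pixels. Let $d=k-1\ge1$, $b=\lfloor\rho N/(2d)\rfloor\ge1$ and $\alpha=2\pi b/N$. Define

$$\hat x_\pm(t)=\cos^d(\alpha t)\pm\sin^d(\alpha t).$$

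These signals are $k$-sparse, are supported in $J$, and have $N/\Delta\le2k/\rho$. For real $|s-t|\le1$, we have $|\cos\alpha s\,\sin\alpha t|\le(1+\alpha)/2$, and $d\alpha\le\pi/2$. All their measurements therefore differ by $\mathcal O(2^{-k})$.

Now let $H=x_+x_+^\star-x_-x_-^\star$, and let $m$ be the integer nearest to $\pi/(2\alpha)$. Then $m<k/\rho$ and $\hat H(0,m)=2\sin^d(\alpha m)\ge2\cos^d(\alpha/2)\ge1$. When $K\ge k/\rho$ is proportional to $k$, the factor $e^{\mathcal O(k)}$ in Theorem 3.6 thus has the right form.

## 5. CONCLUSIONS AND FUTURE DIRECTIONS

The three masks of [1] do not need an unbroken chain of frequencies. For sparse signals in a known fraction $\rho<1/2$ of the domain, the critical density of live pixels, uniformly in $N$, is $2\rho$. Above it, the bandwidth needed for uniqueness is linear in $k$, and a semidefinite program reconstructs separated signals. For odd prime lengths, any $5k-4$ pixels give uniqueness.

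We have not settled the endpoint $\delta=2\rho$, and the constant $C(\rho,\delta)$ from our proof is far too large to guide an experiment. Theorems 3.6(a) and 3.7 do not come with efficient algorithms. Finding such algorithms, and an efficient decoder for faulty pixels at unknown positions, are natural next steps.
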